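# Tightness of LP Relaxations for Multi-Label Models: Almost Balanced Pieces Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Weller, Rowland and Sontag proved that the LP relaxation on the triplet-consistent polytope, LP+TRI, is tight for almost balanced binary pairwise models. We extend their theorem to any number of ordered labels and to every level of the Sherali-Adams hierarchy, and we prove converses. With three or more labels, LP+TRI is tight for all potentials that respect the signs of a graph if and only if the graph is a tree-like union of almost balanced pieces and triplets. Equivalently, the graph excludes three explicit signed minors, two of which are harmless for binary models. For higher levels, we show that one width parameter of the signed graph bounds the level needed for any number of labels, and is itself bounded by a polynomial in the level needed for three labels. This determines all classes of signed graphs on which a fixed level is tight for multi-label models. On every other class, every level has an unbounded integrality gap.

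## 1 INTRODUCTION

Finding a most likely configuration of a discrete graphical model, known as *MAP inference*, is NP-hard in general. It is often attacked by a linear program (LP) whose variables are consistent distributions on small clusters. Clusters of size $r$ give the relaxation LP+$\mathcal L_r$ in the hierarchy of Sherali and Adams (1990). The cases $r=2$ and $r=3$ are called LP+LOC and LP+TRI. A relaxation is *tight* if its optimum equals the true optimum.

Tightness can follow from topology alone (Wainwright and Jordan, 2004) or from the family of potentials alone (Thapper and Živný, 2017). Weller et al. (2016) gave a hybrid condition, which depends on the graph together with the sign, attractive or repulsive, of each edge. They proved that LP+TRI is tight for a binary model that is *almost balanced*, meaning that one variable meets all frustrated cycles. Weller (2016) then used a theorem of Guenin (2001) to settle the binary case at this level: with arbitrary singleton potentials, the only obstruction is an odd-$K_4$ minor. Rowland et al. (2017) sharpened the almost balanced result, and showed that the treewidth condition is not necessary for binary models at higher levels. To our knowledge, no characterization by signed graphs was known for more than two labels, or for the hierarchy as a whole.

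We consider models with $d$ ordered labels, in which attractive means supermodular and repulsive means submodular. Let $\rho_d(G)$ be the least level that is tight for all such models on the signed graph $G$. We compare it with the *almost balanced width* $w(G)$. Balanced graphs have width 2, almost balanced graphs have width at most 3, and graphs of treewidth $k\ge1$ have width at most $k+1$. Our two main results hold for every $d\ge3$.

- **An exact characterization for LP+TRI** (Theorem 7). We have $\rho_d(G)\le3$ iff $w(G)\le 3$ iff $G$ has no odd-$K_4$, odd prism or twisted $K_4$ as a signed minor. In particular, a 3-connected graph is tight iff it is almost balanced.
- **A characterization for the whole hierarchy** (Theorem 12). For an absolute constant $c$,
$$\rho_d(G)\ \le\ w(G)\ \le\ \rho_3(G)^{c}.$$

The bound $\rho_d(G)\le w(G)$ also holds for $d=2$. The converses need three labels, and we show that they are false for two.

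Definitions are in §2. In §3 we prove sufficiency by a short conditioning argument. Most of the work lies in the converses, given in §4 for LP+TRI and in §5 for higher levels. The graph-theoretic theorem behind §5 is proved in the Appendix. Related work is discussed where it is used.

## 2 PRELIMINARIES

A *signed graph* $G=(V,E)$ has no loops, and each edge is *attractive* or *repulsive*. Two vertices are joined by at most one edge of each sign. If both are present, they form a *digon*, which counts as a cycle. Connectivity refers to the underlying simple graph, and *disjoint* means vertex-disjoint. We write $[\cdot]$ for an indicator.

Any function on $\{1,\dots,d\}^2$ can be written as
$$\theta(a,b)=\alpha(a)+\beta(b)+\sum_{s,t\ge2}c_{st}\,[a\ge s][b\ge t],\tag{1}$$
with unique coefficients $c_{st}$. It is *attractive* (supermodular) if all $c_{st}\ge0$, and *repulsive* (submodular) if all $c_{st}\le0$. A product $\phi(a)\psi(b)$ of monotone functions is attractive if they are monotone in the same direction, and repulsive if in opposite directions.

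A *$d$-label model on $G$* is a score function
$$f(x)=\sum_{v\in V}\theta_v(x_v)+\sum_{e=uv\in E}\theta_e(x_u,x_v),$$
where the $\theta_v$ are arbitrary and each $\theta_e$ has the sign of $e$. MAP inference maximizes $f$. For $d=2$ this is the usual binary setting. By (1), a digon can carry an arbitrary pairwise potential.

A point $\mu\in\mathcal L_r$ consists of a distribution $\mu_S$ for every set $S$ of at most $r$ variables, consistent under marginalization. Its score $\langle\mu,f\rangle$ is obtained by taking the expectation of each term of $f$. LP+$\mathcal L_r$ is tight for $f$ if $\max_\mu\langle\mu,f\rangle=\max_x f(x)$. We define $\rho_d(G)$ as the least $r\ge2$ for which this holds for all $d$-label models on $G$.

### 2.1 Flipping, Signed Minors and Almost Balanced Width

A path or cycle is *odd* if it has an odd number of repulsive edges. Odd cycles are called *frustrated*. A signed graph is *balanced* if it has no frustrated cycle, and *almost balanced* if deleting at most one vertex makes it balanced.

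*Flipping* a variable reverses its label order and changes the signs of its incident edges. It preserves tightness and the parity of every cycle. A graph is balanced iff flips can make all its edges attractive (Harary, 1953).

A *signed minor* is obtained by deleting vertices or edges, flipping, and contracting attractive edges. Loops and duplicate edges are discarded.

**Lemma 1.** *If $H$ is a signed minor of $G$, then $\rho_d(H)\le\rho_d(G)$. Also $\rho_d(G)\le\rho_{d+1}(G)$.*

*Proof.* Deletion is simulated by zero potentials. Suppose $H$ arises by contracting the attractive edge $uv$. Given a model on $H$, place each potential on one preimage in $G$, and put $-M|x_u-x_v|$ on $uv$. For large $M$ the true optimum is unchanged. Any point of $\mathcal L_r$ for $H$ gives one for $G$ with the same score, by treating $x_u$ and $x_v$ as copies.

A label can be added to any variable by duplicating its top label. This preserves signs and the true optimum, and cannot lower the LP optimum. □

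The last argument also allows some variables in our examples to use only two labels. All our fractional points come from the following immediate observation.

**Lemma 2.** *Let $\nu$ assign real weights, possibly negative, to configurations, with total weight $m>0$. Suppose its marginal on every set of at most $r$ variables is nonnegative. Then these marginals, divided by $m$, form a point of $\mathcal L_r$ with score $\frac1m\sum_x\nu(x)f(x)$.*

Recall that a *tree decomposition* assigns bags $B_t\subseteq V$ to the nodes of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree.

**Definition 3.** The *almost balanced width* $w(G)$ is the least $r\ge2$ for which $G$ has a tree decomposition of the following kind. Each bag $B_t$ is either *small*, meaning $|B_t|\le r$, or has a set $S_t\subseteq B_t$ of at most $r-2$ *special* vertices such that

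1. $G[B_t\setminus S_t]$ is balanced, and
2. every neighboring bag contains at most one vertex of $B_t\setminus S_t$.

This is a signed form of the *bipartite treewidth* of Jaffke et al. (2023), normalized to match cluster sizes.

## 3 MODEL DECOMPOSITION RESULTS

We start from a known fact about the local polytope (see Werner, 2007).

**Lemma 4.** *If $G$ is balanced, then $\rho_d(G)=2$ for every $d$.*

*Proof.* Flip so that all edges are attractive, and let $\mu\in\mathcal L_2$. Draw $\xi$ uniformly from $(0,1)$, and let $X_v$ be the largest $s$ with $\mu_v(x_v\ge s)\ge \xi$. Then $X_v$ has law $\mu_v$, and
$$\Pr(X_u\ge s,X_v\ge t)=\min\{\mu_u(x_u\ge s),\mu_v(x_v\ge t)\}\ge\mu_{uv}(x_u\ge s,x_v\ge t).$$
By (1), $\mathbb E f(X)\ge\langle\mu,f\rangle$. □

The next result combines two standard techniques, variable elimination and conditioning.

**Theorem 5.** *Suppose $G$ has a decomposition as in Definition 3, with condition 1 replaced by $\rho_d(G[B_t\setminus S_t])\le r-|S_t|$. Then $\rho_d(G)\le r$.*

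*Proof.* Root the tree. Let $J_t$ be the intersection of $B_t$ with its parent bag, with $J_t=\emptyset$ at the root. Note that $|J_t|\le r$. Assign each potential of a model $f$ to one bag containing its variables.

Working up from the leaves, let $f_t$ be the sum of the potentials assigned to $t$ and the messages of its children. The message of $t$ is
$$m_t(x_{J_t})=\max_{x_{B_t\setminus J_t}}f_t(x_{B_t}).$$
The message at the root is $\max f$. All other messages cancel in the sum
$$\sum_t(f_t-m_t)=f-\max f.$$
It therefore suffices to show that $\langle\mu,f_t-m_t\rangle\le0$ for each $t$ and each $\mu\in\mathcal L_r$. We have $f_t-m_t\le0$ pointwise, which settles the case of a small bag.

For any other bag, fix an assignment $a$ to $S_t$ with $\mu_{S_t}(a)>0$. The conditional distributions $\mu_{S_t\cup S}(a,\cdot)/\mu_{S_t}(a)$ form a point $\mu^a$ of $\mathcal L_{r-|S_t|}$ on $B_t\setminus S_t$. Substitute $a$ into $f_t-m_t$. By condition 2, each message becomes a singleton potential or a constant. We obtain a model on $G[B_t\setminus S_t]$ with maximum at most 0, so by tightness its score under $\mu^a$ is at most 0. Averaging over $a$ completes the proof. □

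**Corollary 6.** *For every $d\ge2$, we have $\rho_d(G)\le w(G)$. For $d=2$, LP+$\mathcal L_r$ remains tight if we also allow bags that satisfy condition 2, have $|S_t|\le r-3$, and have no odd-$K_4$ minor in $G[B_t\setminus S_t]$.*

*Proof.* Apply Theorem 5 with Lemma 4. For the second statement, use also the theorem of Weller (2016) that $\rho_2(H)\le3$ iff $H$ has no odd-$K_4$ minor, where odd-$K_4$ is $K_4$ with all edges repulsive. Digons cause no difficulty, since two parallel binary potentials sum to one of a single sign. □

In particular, LP+$\mathcal L_{k+2}$ is tight whenever deleting $k$ variables balances the model. The case $k=1$, $d=2$ is the main theorem of Weller et al. (2016).

## 4 RESULTS FOR TRIPLET POLYTOPE

Besides odd-$K_4$, we need two signed graphs.

- The *odd prism* has triangles $a_1a_2a_3$ and $b_1b_2b_3$ and the three edges $a_ib_i$. All nine edges are repulsive.
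- The *twisted $K_4$* has vertices $u,v,y,z$, digons on $uv$ and $yz$, attractive edges $uy,vy,uz$, and a repulsive edge $vz$.

**Theorem 7.** *For every signed graph $G$ and every $d\ge3$, the following are equivalent.*

- *(a) LP+TRI is tight for all $d$-label models on $G$.*
- *(b) $G$ has no odd-$K_4$, odd prism or twisted $K_4$ as a signed minor.*
- *(c) $w(G)\le3$.*

Corollary 6 gives (c)⇒(a). We prove (a)⇒(b) in §4.1 and (b)⇒(c) in §4.2.

### 4.1 The Three Obstructions

By Lemma 1, the following suffices for (a)⇒(b).

**Lemma 8.** *Each of the three graphs carries a model with at most three labels per variable for which LP+TRI is not tight.*

*Proof.* We use Lemma 2, and write $e_i$ for a unit vector.

**Odd-$K_4$.** This example is standard. On $\{0,1\}^4$, the score $\sum_i x_i-\sum_{i<j}x_ix_j$ has maximum 1. Put weight 1 on each $e_i$ and weight $-1$ on $0$. On any triplet, $0$ agrees with some $e_i$. We obtain a point of $\mathcal L_3$ with score $4/3$.

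**Twisted $K_4$.** Let $u,v,z\in\{-1,0,1\}$ and $y\in\{0,1\}$. Set $\gamma(u,v)=0$ at $(-1,0)$ and $(0,-1)$, and $\gamma(u,v)=1$ elsewhere. Define
$$\begin{aligned}f={}&[(y,z)\ne(0,0)]-\gamma(u,v)-y[u=-1]-y[v=-1]\\&-[z=1][u\ne1]-[z=-1][v\ne1].\end{aligned}$$
The first two terms lie on the digons, the next three are attractive, and the last is repulsive. If $\gamma=1$, then $f\le0$. If $\gamma=0$ and $(y,z)\neq(0,0)$, then one of the last four terms equals $-1$. Thus $f\le0$ everywhere.

Write configurations as $(u,v,y,z)$. Put weight $-1$ on the two configurations in the first column below, and weight 1 on each of the seven distinct configurations in the other columns.

| weight $-1$ | change $u$ | change $v$ | change $y$ | change $z$ |
|---|---|---|---|---|
| $(1,0,0,0)$ | $(-1,0,0,0)$ | $(1,1,0,0)$ | $(1,0,1,0)$ | $(1,0,0,1)$ |
| $(0,1,0,0)$ | $(1,1,0,0)$ | $(0,-1,0,0)$ | $(0,1,1,0)$ | $(0,1,0,-1)$ |

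On every triplet, the two negative configurations differ from each other, and each agrees with a positive one in its row. So all triplet marginals are nonnegative. The two negative configurations and $(1,1,0,0)$ have score $-1$, and the other six have score 0. The total weight is 5, and the resulting score is $1/5>0$.

**Odd prism.** Let $a_i\in\{-1,0,1\}$ and $b_i\in\{0,1\}$. Let $n_+$ and $n_-$ count the $a_i$ equal to $1$ and $-1$. Define
$$f=(n_+n_--n_+-n_-)+\Big(\sum_i b_i-\sum_{i<j}b_ib_j\Big)-\sum_i b_i[a_i\ge0].$$
Since $n_+n_-=\sum_{i\ne j}[a_i=1][a_j=-1]$, all pairwise terms are repulsive. The first bracket equals $(1-n_+)(1-n_-)-1$. As $n_++n_-\le3$, it is at most $-1$ unless $a=0$. The second bracket is at most 1, so $f\le0$ when $a\ne0$. When $a=0$, we have $f=-\sum_{i<j}b_ib_j\le0$.

Let $Q_i$ have entry $1$ in position $i$ and $-1$ in the other two positions. Use the following weights.

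| $(a,b)$ | how many | weight of each | score |
|---|---|---|---|
| $(Q_i,0)$ | 3 | $-2$ | $-1$ |
| $(-Q_i,0)$ | 3 | $1$ | $-1$ |
| $(Q_i,e_j)$, $i\ne j$ | 6 | $6$ | $0$ |
| $(0,0)$ | 1 | $6$ | $0$ |

By symmetry, it suffices to check each triplet marginal at the restriction of $(Q_1,0)$. The negative weights sum to $-6$, so one agreeing configuration of weight 6 is enough.

- If the triplet omits $b_2$ or $b_3$, use $(Q_1,e_2)$ or $(Q_1,e_3)$ respectively.
- If it consists of $b_2,b_3$ and one of $b_1,a_2,a_3$, use $(0,0)$, $(Q_3,e_1)$ or $(Q_2,e_1)$ respectively.
- On $\{a_1,b_2,b_3\}$, the only agreeing negative configuration is $(Q_1,0)$ itself. It is cancelled by $(-Q_2,0)$ and $(-Q_3,0)$.

The total weight is 39, and the resulting score is $3/39>0$. □

### 4.2 Graphs Without the Obstructions

We first treat 3-connected graphs, which have at least four vertices.

**Lemma 9.** *A 3-connected signed graph with two disjoint frustrated cycles contains one of the three obstructions as a signed minor.*

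*Proof.* Choose disjoint frustrated cycles $Z,Z'$ so that as few as possible are digons.

Suppose neither is a digon. By Menger's theorem, three disjoint paths join them. Contract to a prism with both triangles frustrated, and flip so that the six triangle edges are repulsive. If the edges $a_ib_i$ all have the same sign, we have the odd prism, after flipping one whole triangle if needed. Otherwise, say $a_3b_3$ differs from the other two. Delete $a_1a_2$, flip $a_3$, and contract $a_1a_3$ and $a_2a_3$. The three edges at the new vertex have the same sign, so we have odd-$K_4$ up to a flip.

Now suppose $Z$ is a digon on $u,v$. Delete $V(Z')$ and the two edges of $Z$. The components $D_u\ni u$ and $D_v\ni v$ are distinct, since otherwise $Z$ could be replaced by a longer frustrated cycle. All neighbors of $D_u$ in $G$ lie in $V(Z')\cup\{v\}$. By 3-connectivity, at least two lie on $Z'$. The same holds for $D_v$.

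Take a shortest subpath of $Z'$, possibly a single vertex, that contains a neighbor of $D_u$ and a neighbor of $D_v$. It contains exactly one of each. Hence the path formed by the remaining vertices of $Z'$ also contains a neighbor of each. Contract these two paths to vertices $y,z$, and contract $D_u,D_v$ to $u,v$, flipping as needed.

We obtain digons on $uv$ and $yz$ together with a cycle $uyvz$. If this cycle is frustrated, flips give the twisted $K_4$. Otherwise, flips make its four edges repulsive, and the repulsive edges of the digons complete an odd-$K_4$. □

The next lemma is closely related to the known structure theory of graphs without odd-$K_4$ (Gerards, 1990) and of graphs without two disjoint frustrated cycles (Slilaty, 2007). We give a direct proof.

**Lemma 10.** *A 3-connected signed graph $G$ with no odd-$K_4$ minor and no two disjoint frustrated cycles is almost balanced.*

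*Proof.* Assume $G$ is unbalanced. The cycle space of a 3-connected simple graph is generated by its induced cycles whose deletion leaves a connected graph (Tutte, 1963). For such a cycle $C$ of the underlying simple graph, call a choice of one edge of $G$ for each edge of $C$ a *rim*. We may choose $C$ to have a frustrated rim. If $G$ has a digon, take $C$ through it. Otherwise, parity is linear on the cycle space, so some generator is frustrated. Fix a frustrated rim.

The graph $H=G-V(C)$ is connected and balanced. Flip so that it is attractive. Call the edges between $C$ and $H$ *spokes*. Every vertex of $C$ has a spoke, because $C$ is induced. Choose one spoke at each. A rim edge, its two chosen spokes and a path in $H$ form a cycle, which we call a *sector*.

The number of frustrated sectors is odd. If it is at least three, contract $H$ and keep three spokes that divide the wheel into three frustrated parts. Contracting along the rim and flipping then gives odd-$K_4$. Hence:

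$(*)$ For every frustrated rim and every choice of spokes, exactly one sector is frustrated.

Suppose some $c\in V(C)$ has spokes of both signs. Changing its chosen spoke changes the parity of both sectors at $c$. By $(*)$, the frustrated sector is always one of these two, and it can be either. No other vertex of $C$ lies on both sectors, so no other vertex has spokes of both signs. Flip the other vertices of $C$ to make their spokes attractive. The rim edges avoiding $c$ are then attractive. Moreover, $G[V(H)\cup\{c\}]$ has a frustrated cycle, so every digon on $C$ contains $c$. Thus $G-c$ is attractive.

Otherwise, flip so that all spokes are attractive. By $(*)$, our rim has exactly one repulsive edge, say $cc'$. Any other repulsive edge of $G$ belongs to a digon on $C$. This digon meets the frustrated sector, so it contains $c$ or $c'$. If there were one such edge at $c$ and another at $c'$, substituting both into the rim would contradict $(*)$. So all repulsive edges share a vertex, and deleting it balances $G$. □

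*Proof of Theorem 7, (b)⇒(c).* We use induction on $|V|$. One bag suffices if $|V|\le3$. By Lemmas 9 and 10, one bag also suffices if $G$ is 3-connected. If $G$ is disconnected or has a cut vertex, decompose the two sides and join their trees, at bags containing the cut vertex if there is one.

Otherwise $G$ is 2-connected, and is the union of two smaller induced subgraphs $G_1,G_2$ that share exactly two vertices $u,v$. Each $G_i$ contains a $u$–$v$ path.

*Case 1: one side, say $G_2$, is balanced.* Flip so that $G_2$ is attractive. Then $G_1$ with an attractive edge $uv$ is a signed minor of $G$. Decompose it by induction, and take a bag $B_t\supseteq\{u,v\}$. If $B_t$ is small, or if $u$ or $v$ is special in it, attach to it the bag $V(G_2)$ with special vertex $u$. Otherwise, add $V(G_2)$ to $B_t$. The flips that made its non-special part attractive treat $u$ and $v$ alike, because of the edge $uv$. They therefore extend to $G_2$, and the enlarged non-special part is balanced.

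*Case 2: both sides are unbalanced.* Within each side, a frustrated cycle is joined to $\{u,v\}$ by two disjoint paths, by Menger's theorem. So each side can be reduced to a digon on $uv$, and each $G_i$ with a digon on $uv$ is a signed minor of $G$. Decompose both by induction. A bag containing the digon is either small or has $u$ or $v$ special. Joining the two trees at such bags therefore respects condition 2. □

**Corollary 11.** *Let $d\ge3$. On a 3-connected signed graph, LP+TRI is tight for all $d$-label models iff the graph is almost balanced. For any signed graph, this tightness property can be tested in polynomial time.*

*Proof.* The first statement follows from Theorem 7 and Lemmas 9 and 10. For the second, split at separators of size at most two as above. The pieces are signed minors of $G$, and their decompositions combine, so $G$ has the property iff they do. There are $O(|V|)$ final pieces, each 3-connected or with at most three vertices. □

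## 5 RESULTS FOR HIGHER-ORDER POLYTOPES

**Theorem 12.** *There is an absolute constant $c$ such that, for every signed graph $G$ and every $d\ge3$,*
$$\rho_3(G)\le\rho_d(G)\le w(G)\le\rho_3(G)^c.$$

Only the last inequality remains to be proved. The idea is that a variable with labels $\{-1,0,1\}$ can serve as a crossing for two binary signals that are never both active. The following structure makes use of this.

**Definition 13.** An *opposed family of size $N$* consists of connected subgraphs $K_1,\dots,K_N$ of $G$ and maps $s_i:V(K_i)\to\{-1,1\}$ such that:

- $s_i$ is equal across each attractive edge of $K_i$, and differs across each repulsive edge of $K_i$;
- for $i\ne j$, the subgraphs $K_i$ and $K_j$ share a vertex, and $s_i=-s_j$ at every shared vertex.

Each vertex lies in at most two of the $K_i$. The existence of such a family is unaffected by flipping.

**Lemma 14.** *If $G$ has an opposed family of size $N$, then some three-label model on $G$ has optimum 1, while LP+$\mathcal L_r$ has value at least $N/(2r)$ for every $r\ge2$.*

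*Proof.* Use labels $\{-1,0,1\}$, and put $p_{iv}=[x_v=s_i(v)]$ for $v\in V(K_i)$. Choose a vertex $v_i$ in each $K_i$, and define
$$f=\sum_{i=1}^N f_i,\qquad f_i=p_{iv_i}-\sum_{uv\in E(K_i)}(p_{iu}+p_{iv}-2p_{iu}p_{iv}).$$
The function $p_{iv}$ is nondecreasing if $s_i(v)=1$ and nonincreasing otherwise. So each product has the sign of its edge.

The term for an edge $uv$ subtracts 1 exactly when $p_{iu}\ne p_{iv}$. Since $K_i$ is connected, $f_i=1$ if $x=s_i$ throughout $K_i$, and $f_i\le0$ otherwise. The first event holds for at most one $i$, so $f\le1$. Let $x^i$ equal $s_i$ on $K_i$ and 0 elsewhere. Then $f(x^i)=1$, and $f(0)=0$.

Put weight 1 on each $x^i$ and weight $2r-N$ on $0$. A set of at most $r$ variables meets at most $2r$ of the $K_i$. On that set, at least $N-2r$ of the $x^i$ agree with $0$. So Lemma 2 applies, and gives score $N/(2r)$. □

Opposed families are the only reason for large width, up to a polynomial.

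**Theorem 15.** *There is a polynomial $p$ such that, for $N\ge2$, every signed graph with no opposed family of size $N$ has $w(G)\le p(N)$.*

The proof is in the Appendix. Related structural results are the work of Reed (1999) on odd cycles and walls, the grid theorem of Choi et al. (2025) for a different width, and a grid theorem for bipartite treewidth by Campbell, Gollin, Hendrey and Wiederrecht, announced in Jaffke et al. (2023). Our proof does not rely on these results.

*Proof of Theorem 12.* The first two inequalities are Lemma 1 and Corollary 6. Let $r=\rho_3(G)\ge2$. By Lemma 14, there is no opposed family of size $2r+1$. So $w(G)\le p(2r+1)\le r^c$ for a suitable constant $c$. □

Corollary 6, Lemma 14 and Theorem 15 also give a dichotomy, with no closure assumption on the class.

**Corollary 16.** *Let $\mathcal G$ be any class of signed graphs. If $w$ is bounded on $\mathcal G$, then one fixed level is tight for all models on $\mathcal G$, with any number of labels. Otherwise, for every $r$ there are three-label models on $\mathcal G$ with optimum 1 and arbitrarily large LP+$\mathcal L_r$ value.*

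### 5.1 Comparison to Binary Models

A plane signed graph with at most two frustrated faces has no odd-$K_4$ minor. Indeed, taking signed minors cannot increase the number of frustrated faces, and odd-$K_4$ has four. The odd prism and the twisted $K_4$ both have such embeddings. By Weller (2016), LP+TRI is tight for all binary models on them, so Theorem 7 needs $d\ge3$.

The difference between two and three labels can be arbitrarily large. Take an attractive $2N\times2N$ grid. For $1\le j\le N$, add a repulsive edge between positions $j$ and $2N+1-j$ of its top row. The resulting graph $G_N$ is planar with two frustrated faces, and Lemma 21 gives it an opposed family of size $N$. Hence
$$\rho_2(G_N)\le3,\qquad\rho_3(G_N)\ge N/2.$$
So $\rho_3$ cannot be replaced by $\rho_2$ in the last inequality of Theorem 12.

## 6 DISCUSSION

For binary models, almost balance is one of several reasons why LP+TRI can be tight. With a third label, almost balanced pieces and triplets account for every signed graph on which it is always tight. The same description, with more special variables, governs the whole hierarchy up to a polynomial change of level. As a consequence, a level that works for three labels yields a polynomially larger level that works for any number.

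Two questions remain open. We have not optimized the constant $c$, and we do not know whether $w(G)$ is within a constant factor of $\sup_d\rho_d(G)$. For binary models at levels $r\ge4$, Corollary 6 gives a sufficient condition, but we do not obtain a characterization.

## APPENDIX: PROOF OF THEOREM 15

- §7 collects tools on odd paths and walls.
- §8 builds an opposed family from many odd paths attached to an attractive mesh.
- §9 builds the tree decomposition when no such family exists.

## 7 Background on Odd Paths and Walls

For a vertex set $A$, an *$A$-path* is a path with two distinct ends in $A$. Every odd $A$-path contains one with no interior vertex in $A$.

**Theorem 17** (Chudnovsky et al., 2006)**.** *For any signed graph, vertex set $A$ and integer $k\ge1$, there are $k$ disjoint odd $A$-paths, or there is a set of at most $2k-2$ vertices that meets all odd $A$-paths.*

An *$m$-mesh* is a union of $m$ disjoint paths $R_1,\dots,R_m$, the *rows*, and $m$ disjoint paths $C_1,\dots,C_m$, the *columns*. Each row meets each column in a nonempty subpath, and these subpaths occur in index order along every row and column. We picture $R_1$ at the top and $C_1$ on the left.

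An *$n$-wall* is the usual subdivided hexagonal grid with $n$ rows and $n$ columns. It is a 2-connected $n$-mesh, and any $m\ge3$ consecutive rows and $m$ consecutive columns determine an $m$-subwall.

**Theorem 18** (polynomial wall theorem)**.** *There is a polynomial $g$, with $g(n)\ge n$, for which the following holds. Let $n\ge3$ and $h\ge g(n)$, and let $Y$ be a set of $3h$ vertices of a graph $G$. Suppose that, for every $X$ with $|X|<h$, some component $\Gamma(X)$ of $G-X$ contains more than $2h$ vertices of $Y$. Then $G$ contains an $n$-wall such that, whenever $|X|<n$, every row or column avoiding $X$ lies in $\Gamma(X)$.*

Any three of the components $\Gamma(X)$ share a vertex, so they define a tangle of order $h$. The statement is Lemma 14.6 of Kawarabayashi et al. (2020) applied to this tangle, with the polynomial bound of Chekuri and Chuzhoy (2016). See also Thilikos and Wiederrecht (2026, Theorem 4.2).

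The *core* of $A$ in a graph $H$ is the set consisting of $A$ and all vertices on $A$-paths in $H$.

**Lemma 19.** *Let $U$ be the core of $A$ in a signed graph $H$.*

- *(a) Each component of $H-U$ has at most one neighbor in $U$.*
- *(b) If $H$ has no odd $A$-path, then $H[U]$ is balanced.*
- *(c) If $H$ is an attractive subgraph of $G$, and $P$ is an odd path of $G$ with both ends in $U$, then $H\cup P$ contains an odd $A$-path.*

*Proof.* For any vertex $z$, each vertex of $U\setminus\{z\}$ can reach $A$ in $H[U]-z$. By Menger's theorem, any set of at least two vertices of $U$ is therefore joined to $A$ by two disjoint paths in $H[U]$.

For (a), apply this to two neighbors of a component. We obtain an $A$-path through the component, contrary to the definition of $U$.

For (b), apply it to a frustrated cycle in $H[U]$. The two arcs of the cycle give $A$-paths of both parities.

For (c), cut $P$ at its vertices in $U$. Some piece is odd, and its interior avoids $U$. Join its two ends to $A$ by disjoint paths in $H[U]$. □

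The next lemma uses a familiar parity argument (compare Thomassen, 1988).

**Lemma 20.** *Let $m\ge3$. Every signed $m(m+1)$-wall contains a balanced $m$-mesh, each row of which meets at least $m$ columns of the wall.*

*Proof.* Call the rows $R_{im}$ and the columns $C_{j(m+1)}$, for $1\le i,j\le m$, *main*. For $i\le m$ and $j<m$, let $W_{ij}$ be the subwall on rows $(i-1)m+1,\dots,im$ and the $m$ columns strictly between the $j$th and $(j+1)$th main columns. These subwalls are disjoint from each other and from the main columns. If one is balanced, we are done.

Otherwise, each $W_{ij}$ is 2-connected and unbalanced, so any two of its vertices are joined within it by paths of both parities. Flip so that the main columns are attractive. Reroute the $i$th main row inside each $W_{ij}$ so that its segment between the two adjacent main columns is even. The rerouted rows and the main columns form the required mesh. □

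## 8 From Odd Paths to an Opposed Family

**Lemma 21.** *Let $W$ be an attractive mesh in $G$ with at least $N$ rows, and let $b_j$ be the first vertex of column $j$ on the top row. Let $P_1,\dots,P_N$ be disjoint odd paths that meet $W$ only in their ends, where $P_i$ joins $b_{p_i}$ to $b_{q_i}$ and $p_i<q_i$. If the intervals $[p_i,q_i]$ are pairwise disjoint or pairwise intersecting, then $G$ has an opposed family of size $N$.*

*Proof.* We define connected subgraphs $L_i$ of $W$. Each follows column $p_i$ from $b_{p_i}$ down to row $i$, and then follows row $i$.

If the intervals are disjoint, index them so that $p_1<q_1<p_2<q_2<\cdots$. Let $L_i$ run left to column 1. Then $L_j$ meets column $q_i$ whenever $i<j$.

If they pairwise intersect, then every $p_j$ is less than every $q_i$. Index them so that $p_1>p_2>\cdots>p_N$. Let $L_i$ run right to column $q_i-1$. Then $L_j$ meets column $q_i$ whenever $q_i<q_j$.

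In both cases the $L_i$ are pairwise disjoint, and $L_i$ avoids column $q_i$. Put $K_i=L_i\cup P_i\cup C_{q_i}$. Set $s_i=1$ on $L_i$ and $s_i=-1$ on $C_{q_i}$. This extends consistently along $P_i$, because $P_i$ is odd. Any two of the $K_i$ meet. Every shared vertex lies in the $L$-part of one and the column of the other, where the signs are opposite. □

Fix $N\ge2$, and put
$$\ell=N^2,\qquad m=4\ell(8\ell+1).$$
Given an $m$-mesh, choose a *terminal* $a_i\in R_i\cap C_{4\ell+1}$ in each row, and let $A$ be the set of terminals.

**Lemma 22.** *If $G$ contains an attractive $m$-mesh $M$ and $4\ell$ disjoint odd $A$-paths, then $G$ has an opposed family of size $N$.*

*Proof.* **Step 1: clearing a band of rows.** We use a rerouting argument in the style of Geelen et al. (2009). Let $T_i$ be the tree formed by $R_i$ and the column segments that descend from it, each stopped just before $R_{i+1}$, with $T_m=R_m$. These trees are disjoint and attractive, and each contains one terminal. Choose the $4\ell$ paths to minimize the total number of their edges outside the trees.

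We claim that if $a_i$ is not an end of a path, then $T_i$ avoids all the paths. Otherwise, follow $T_i$ from $a_i$ to a first vertex $z$ on one of the paths, say $P$. This vertex splits $P$ into an odd part and an even part. Replace the even part by the route from $z$ to $a_i$. The new path is an odd $A$-path, disjoint from the others. The discarded part joined two different trees, so it had an edge outside the trees. This contradicts minimality.

Thus the paths meet only $8\ell$ of the trees. By the choice of $m$, they avoid some $4\ell$ consecutive trees. Let $W$ be the $2\ell$-mesh formed by the lower $2\ell$ rows of this band and columns $1,\dots,2\ell$, each trimmed to run from its first intersection through its last. The paths avoid $W$.

Let $b_j$ be the first vertex of $C_j$ in $W$, and let $A'=\{b_1,\dots,b_{2\ell}\}$. Call the initial part of $C_j$, ending at $b_j$, a *stub*. Put $G'=G-(V(W)\setminus A')$.

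**Step 2: $G'$ has $\ell$ disjoint odd $A'$-paths.** Suppose not. By Theorem 17, some set $X'$ of at most $2\ell-2$ vertices meets all odd $A'$-paths of $G'$. A vertex of $X'$ lies on at most one of our $4\ell$ paths, and on the row of an end of at most one. So there is a path $P$ among them such that $P$ and the rows of both its ends avoid $X'$.

Let $H=(M\cap G')-X'$. Let $a$ be an end of $P$, and let $z\ne a$ be any vertex. The set $Z=X'\cup\{z\}$ has fewer than $2\ell$ vertices. Hence each of the following can be chosen to avoid $Z$:

- one of the two parts into which $a$ divides its row;
- a column of index greater than $2\ell$ that meets this part, as there are at least $2\ell$ such columns;
- one of the upper $2\ell$ rows of the band;
- one of the $2\ell$ stubs.

Each meets the next, and all lie in $G'$. So $a$ can reach $A'\setminus X'$ in $H-z$. By Menger's theorem, $a$ lies in the core of $A'\setminus X'$ in $H$. This holds for both ends of $P$. Lemma 19(c) now gives an odd $A'$-path in $G'-X'$, a contradiction.

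**Step 3: choosing the intervals.** The $\ell$ paths from Step 2 use all $2\ell$ vertices of $A'$ as ends, so they meet $W$ only in their ends. They define $N^2$ intervals of column indices. By Dilworth's theorem, some $N$ of these are pairwise disjoint or pairwise intersecting. Apply Lemma 21. □

## 9 Completing the Proof of Theorem 15

Keep $\ell$ and $m$ as in §8. Put $n=m(m+1)$ and $h=\lceil g(n)\rceil$, so that $h$ is bounded by a polynomial in $N$. For a vertex set $D$, write $\partial D$ for its set of neighbors outside $D$.

**Lemma 23.** *Suppose $G$ has no opposed family of size $N$, and let $Y$ be a set of $3h$ vertices. Then there are disjoint vertex sets $X,U$, with $|X|<h$ and $G[U]$ balanced, such that every component $D$ of $G-X-U$ satisfies*
$$|\partial D\cap U|\le1,\qquad|\partial D|<h,\qquad|D\cap Y|\le2h.$$

*Proof.* If some $X$ with $|X|<h$ leaves no component with more than $2h$ vertices of $Y$, take $U=\emptyset$.

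Otherwise, take the wall from Theorem 18, and inside it the mesh from Lemma 20. Flip so that the mesh is attractive, and let $A$ be its set of terminals. By Lemma 22 and Theorem 17, some set $X$ of at most $8\ell-2$ vertices meets all odd $A$-paths. Let $U$ be the core of $A\setminus X$ in $G-X$. By Lemma 19, $G[U]$ is balanced, and each component $D$ of $G-X-U$ has at most one neighbor in $U$. Thus $|\partial D|<8\ell<m\le h$.

Some row of the mesh avoids $\partial D$. It meets at least $m$ columns of the wall, and one of these also avoids $\partial D$. So this row, with its terminal, lies in $\Gamma(\partial D)$. Now $D$ is a component of $G-\partial D$ that contains no terminal. It is therefore different from $\Gamma(\partial D)$, and $|D\cap Y|<h$. □

*Proof of Theorem 15.* We follow the standard recursive construction of tree decompositions, proving this statement by induction on $|V|$:

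> If $G$ has no opposed family of size $N$, and $Y\subseteq V$ has $|Y|\le3h$, then $G$ has a tree decomposition in which every bag satisfies conditions 1 and 2 of Definition 3 with at most $4h$ special vertices, and some special set contains $Y$.

If $|V|\le3h$, use one bag with every vertex special. Otherwise, enlarge $Y$ to size $3h$ and apply Lemma 23. Create a root bag $X\cup Y\cup U$ with special set $X\cup Y$. Its non-special part lies in $U$, so it is balanced.

For each component $D$ of $G-X-U$, put
$$G_D=G[D\cup\partial D],\qquad Y_D=\partial D\cup(D\cap Y).$$
Then $|Y_D|<3h$. Since $Y\cap V(G_D)\subseteq Y_D$, the graph $G_D$ omits a vertex of $Y$ and is smaller than $G$. Apply induction to $G_D$ and $Y_D$, and join a bag whose special set contains $Y_D$ to the root.

The root bag meets $V(G_D)$ exactly in $Y_D$, and different graphs $G_D$ meet only inside the root bag. So the result is a tree decomposition of $G$. The set $Y_D$ is entirely special in the child bag, and contains at most one non-special vertex of the root. Condition 2 therefore holds on both sides of each new tree edge.

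This completes the induction. Taking $Y=\emptyset$ gives $w(G)\le4h+2$. □
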